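# Sharp Step-Size Thresholds for Non-Log-Concave Sampling with and without Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin samplers use decreasing step sizes to remove their bias. We ask which schedules succeed for *every* target whose potential has a Lipschitz gradient. For exact gradients, square-summable steps with a divergent sum are known to suffice. Sahin et al. (2026) state a similar guarantee for two variance-reduced samplers, ML-VRLD and SL-VRLD. We find the critical exponents for all three methods. Langevin Monte Carlo with steps $k^{-a}$ converges for every such target when $1/5<a\le1$, and can lose all of its mass to infinity when $a<1/5$. With refresh probabilities $k^{-r}$, $0<r<a\le 1$, ML-VRLD converges when $a>1/2$ and $5a-4r>1$, and SL-VRLD converges when $a>1/2$ and $3a-2r>1$. Explicit one-dimensional examples show that none of these boundaries can be moved. In particular, SL-VRLD has the smaller region of convergence, although it has the better known complexity bound.

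## 1 Introduction

The most basic requirement on a sampler is that it converges to its target. The Langevin diffusion does so whenever the potential $f$ has a Lipschitz gradient and $e^{-f}$ is integrable. For its discretization, Langevin Monte Carlo (LMC), the classical results on decreasing steps also require a drift condition that pulls the iterates towards the origin (Lamberton and Pagès, 2002; Teh et al., 2016). Karimi et al. (2023) reduce last-iterate convergence to a moment bound on the iterates.

Balasubramanian et al. (2022, Theorem 3) removed such conditions. They proved that the time-averaged law of LMC converges weakly if $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Sahin et al. (2026) adapt this argument to a momentum estimator (ML-VRLD) and to an estimator of STORM/PAGE type (SL-VRLD). Their formal weak convergence theorems take $\gamma_k\propto k^{-3/2}$, while the proofs need $\sum\gamma_k=\infty$. Those statements are therefore false as written (Appendix B.3.5). The series in their proofs converge for other exponents too, which suggests the conditions in the second column of Table 1.

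In this work, we determine how far these results can be improved. The answer depends on which part of the gradient error moves mass over long distances. That part is much smaller than the error itself.

Our contributions are as follows:

- We prove last-iterate convergence of LMC in total variation for non-summable steps $O(k^{-a})$ with $a>1/5$, assuming only a Lipschitz gradient. The theorem covers a general class of schemes that average stale gradients.
- We give a smooth target on which LMC escapes to infinity when $a<1/5$.
- We find the regions of convergence of ML-VRLD and SL-VRLD, up to their boundary lines, under the assumptions of Sahin et al. (2026).

**Table 1.** Conditions for convergence on every instance, for $a\le1$ and $0<r<a$. Strictly reversing any inequality in the last column admits a counterexample.

| Algorithm | Required by the earlier arguments | This work |
|---|---|---|
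| LMC | $a>1/2$ | $a>1/5$ |
| ML-VRLD | $a+r>1,\quad 2a-2r>1$ | $a>1/2,\quad 5a-4r>1$ |
| SL-VRLD | $a+r>1,\quad 2a-r>1$ | $a>1/2,\quad 3a-2r>1$ |

Several tools come from earlier work. We split the local error into telescoping and martingale parts, as in the perturbed test function method (Kushner, 1984) and the analysis of LMC by Pedrotti and Whalley (2026). We carry this splitting to second order, without a spectral gap or a Lipschitz Hessian. Our first example combines a weak error expansion (Talay and Tubaro, 1990) with a ratchet potential from the theory of Brownian motors (Reimann, 2002). Our second uses rare spikes of bounded variance, which also appear in the lower bounds of Chen et al. (2026) and Paulin and Whalley (2026).

## 2 Preliminaries

### 2.1 Langevin Sampling with Decreasing Steps

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$. Stochastic gradients $\nabla f(x,\xi)=\nabla f(x)+\zeta(x,\xi)$ are computed from i.i.d. samples $\xi$. We use Assumptions 1, 2 and 4 of Sahin et al. (2026).

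**Assumption 1.** $\nabla f$ is $L$-Lipschitz and $\int e^{-f}<\infty$.

**Assumption 2.** $\mathbb E\zeta(x,\xi)=0$ and $\mathbb E|\zeta(x,\xi)|^2\le\sigma^2$ for all $x$.

**Assumption 3.** $\mathbb E|\nabla f(x,\xi)-\nabla f(y,\xi)|^2\le L^2|x-y|^2$ for all $x,y$.

Let $\tau_k=\gamma_1+\dots+\gamma_k$. Given gradient estimates $g_k$, the interpolated sampler and its iterates are
$$dX_t=-g_k\,dt+\sqrt2\,dB_t\quad\text{on }[\tau_{k-1},\tau_k),\qquad x_k=X_{\tau_{k-1}}.\tag{1}$$
LMC takes $g_k=\nabla f(x_k)$. We write $\mu_t$ for the law of $X_t$, and $\bar\mu_{\tau_n}=\tau_n^{-1}\int_0^{\tau_n}\mu_t\,dt$.

We call a sampler **consistent** if $\mu_t\to\pi$ weakly as $t\to\infty$, for every instance and every initial law. This implies $\bar\mu_{\tau_n}\to\pi$. We call it **inconsistent** if even $\bar\mu_{\tau_n}$ fails to converge to $\pi$ for some instance with a Gaussian initial law.

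### 2.2 Variance-Reduced Estimators

Step $k$ is a *refresh* with probability $p_k$, decided by an independent coin, and step 1 is always a refresh. At a refresh, $g_k$ is the mean of $b_k$ stochastic gradients at $x_k$. At other steps,
$$\begin{aligned}\text{ML-VRLD:}\quad g_k&=\beta_kg_{k-1}+(1-\beta_k)\nabla f(x_k,\xi_k),\\ \text{SL-VRLD:}\quad g_k&=\nabla f(x_k,\xi_k)+\beta_k\big(g_{k-1}-\nabla f(x_{k-1},\xi_k)\big).\end{aligned}\tag{2}$$
We use the schedules of Sahin et al. (2026) with free exponents:
$$\gamma_k=C_\gamma k^{-a},\qquad p_k=1-\beta_k=C_pk^{-r},\qquad b_k=\lceil1/p_k\rceil,\qquad 0<r<a,\tag{3}$$
where $C_\gamma>0$ and $0<C_p<1$. Their choice is $(a,r)=(3/2,1/2)$. The expected cost per step is $O(1)$. The **memory time** $h_k=\gamma_k/p_k$ is the typical age of the information in $g_k$.

## 3 Step-Size Thresholds

### 3.1 Exact Gradients

A **block scheme** is given by deterministic refresh times $t_0<t_1<\dots\to\infty$ and a measurable family of probability measures $K_t$. For $t\in[t_n,t_{n+1})$, the measure $K_t$ is supported on $[t_n,t]$. The scheme is
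$$dX_t=-G_t(X)\,dt+\sqrt2\,dB_t,\qquad G_t(X)=\int\nabla f(X_s)\,K_t(ds).\tag{4}$$
LMC is a block scheme. So is ML-VRLD with exact gradients, once we condition on its coins.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $t_{n+1}-t_n\le t_n^{-\alpha}$ for all large $n$, where $\alpha>1/4$. Then the block scheme satisfies $\|\mu_t-\pi\|_{\rm TV}\to0$ for every initial law.*

The exponent has a simple explanation. A gradient that is stale by time $h$ is wrong by about $\sqrt h$, but this error averages to order $h$. The order-$h$ term is a gradient field, so it only reshapes the target slightly. A rough Hessian adds terms of order $h^{3/2}$, and these cancel by a reflection symmetry. What remains is a drift of order $h^2$, which is weaker than diffusion when $h^2t\ll\sqrt t$.

The next result shows that this drift does occur.

**Theorem 2.** *Run LMC with $\gamma_k=C_\gamma k^{-a}$ and $0<a<1/5$, or ML-VRLD with exact gradients, schedule (3) and $5a-4r<1$, on*
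$$f(x)=\sin x+\tfrac12\sin2x+\tfrac{1+\varepsilon}2\log(1+x^2).\tag{5}$$
*If $\varepsilon>0$ is small enough, then $\bar\mu_{\tau_n}([-R,R])\to0$ for every $R$ and every initial law.*

**Corollary 1.** *Under Assumption 1, LMC converges in total variation whenever $\sum\gamma_k=\infty$ and $\gamma_k=O(k^{-a})$ for some $a>1/5$. The exponent $1/5$ cannot be lowered.*

Indeed, we may assume $a<1$. Then $\gamma_k=O(\tau_k^{-a/(1-a)})$, and $a/(1-a)>1/4$.

**Remark 1.** The proof of Theorem 2 also shows that LMC is transient on (5) for every sufficiently small constant step. This bears on the question of Mousavi-Hosseini et al. (2023) about the stability of fixed-step LMC on heavy-tailed targets.

### 3.2 ML-VRLD

**Theorem 3.** *Under Assumptions 1 and 2, ML-VRLD with schedule (3) is consistent if $1/2<a\le1$ and $5a-4r>1$. It is inconsistent if $a>1$, or $a<1/2$, or $5a-4r<1$.*

The condition $5a-4r>1$ says that the memory time decays faster than $t^{-1/4}$. The condition $a>1/2$ prevents a single outlier from throwing the sampler into a remote well.

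### 3.3 SL-VRLD

**Theorem 4.** *Under Assumptions 1–3, SL-VRLD with schedule (3) is consistent if $1/2<a\le1$ and $3a-2r>1$. It is inconsistent if $a>1$, or $a<1/2$, or $3a-2r<1$.*

Here the memory time must decay faster than $t^{-1/2}$. The correction term in (2) removes staleness, but it adds noise of size $\sqrt{\gamma_k}$ that is not multiplied by $1-\beta_k$. An outlier in this noise acts for a whole memory time. For example, at $(a,r)=(3/4,2/3)$, ML-VRLD converges on every instance, while SL-VRLD fails on one that satisfies all three assumptions.

## 4 Conclusion

We found the critical schedules for LMC, ML-VRLD and SL-VRLD in the absence of drift conditions and functional inequalities. The exponent for LMC is $1/5$, and the momentum estimator tolerates a longer memory than the STORM/PAGE estimator. We have not decided the boundary cases $a=1/5$, $a=1/2$, $5a-4r=1$ and $3a-2r=1$. We also do not treat non-vanishing memory times ($r\ge a$) or score-based priors.

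## A DISCUSSION ON ASSUMPTIONS

- The convergence results hold in every dimension. They require no moments of the target or of the initial law.
- In the counterexamples, $f$ has bounded derivatives of every positive order. More smoothness would therefore not move any threshold.
- The examples for $a<1/2$ and $3a-2r<1$ use noise with only two finite moments, as Assumptions 2 and 3 allow. The example for $5a-4r<1$ has no gradient noise.

## B THEOREMS AND LEMMAS

### B.1 Notation

Normalize $f$ so that $\pi=e^{-f}$, and let $\nabla^2f$ be a bounded Borel version of the weak Hessian. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_{H^j}$ refer to $L^2(\pi)$ and its Sobolev spaces. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. Put
$$\hat u=\sqrt\pi\,u,\qquad\omega=1+|\nabla f|,\qquad\mathcal L=\Delta-\nabla f\cdot\nabla,\qquad P_t=e^{t\mathcal L},\qquad H_t=e^{t\Delta},$$
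and let $\varphi_t$ be the kernel of $H_t$. By the spectral theorem, $\|\nabla P_t\phi\|\le t^{-1/2}\|\phi\|$, $\|\mathcal LP_t\phi\|\le t^{-1}\|\phi\|$, and $P_t\phi\to\int\phi\,d\pi$ in $L^2(\pi)$.

**Setting of Lemmas 2–5.** Let $S$ be a refresh time of a block scheme and let $T\in[S,S+3]$. Every block starting in $[S,S+3]$ has length at most $h$, where $h$ is small. Put
$$\ell=\log(1/h),\qquad\delta_t=\nabla f(X_t)-G_t(X).$$
The expectations $\mathbb E$ and $\mathbb E^0$ refer to the scheme and to the Langevin diffusion, both started at time $S$ from $u\pi$. Their densities relative to $\pi$ are $u_t$ and $\bar u_t=P_{t-S}u$. These definitions extend linearly to signed $u\in L^2(\pi)$. Constants in these lemmas depend only on $L$ and $d$.

Let $\mathbb W_{s,x}$ be expectation for $X_t=x+\sqrt2(B_t-B_s)$. For a functional $F$ of the path on $[s,t]$, write $F=O_*(\kappa)$ if $\sup_x\mathbb W_{s,x}|F|^q\le C_q\kappa^q$ for each fixed $q$ and all small $h$. Cauchy–Schwarz and the invariance of Lebesgue measure then give
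$$\int|\hat u(x)|\;\mathbb W_{s,x}\big[|F|\,|\hat v(X_t)|\big]\,dx\lesssim\kappa\|u\|\|v\|.\tag{6}$$

### B.2 Lemmas

**Lemma 1.** *Whenever the right-hand sides are finite,*
$$\|\omega v\|+\|\nabla\hat v\|_2\lesssim\|v\|_{H^1},\qquad\|\omega^2v\|+\|\omega\nabla v\|\lesssim\|v\|_{H^2}\lesssim\|v\|+\|\mathcal Lv\|.$$
*Consequently $\|\nabla P_t\phi\|_{H^1}\lesssim t^{-1}\|\phi\|$ for $t\le3$. For $t\ge1$, we have $\|P_t\phi\|_{H^2}\lesssim\|\phi\|$ and $\|\nabla P_t\phi\|_{H^2}\lesssim\|\nabla\phi\|$.*

*Proof.* For $v\in C_c^\infty$, integration by parts gives
$$\int v^2|\nabla f|^2d\pi=\int(2v\nabla v\cdot\nabla f+v^2\Delta f)\,d\pi,\qquad\|\mathcal Lv\|^2=\|\nabla^2v\|^2+\langle\nabla v,\nabla^2f\,\nabla v\rangle.$$
The first identity yields the first inequality. Applying that inequality to $\nabla v$ and $\omega v$ yields the second, and the second identity yields the third. Cutoff and mollification extend them to general $v$. The consequences follow from the spectral theorem and the identity $\mathcal L\nabla\psi=\nabla\mathcal L\psi+\nabla^2f\,\nabla\psi$. $\square$

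**Lemma 2.** *Let $s$ be a refresh time, $S\le s\le t\le T$, and let $F$ be a functional of the path on $[s,t]$. Then*
$$\mathbb E[Fv(X_t)]=\int\hat u_s(x)\,\mathbb W_{s,x}[\Lambda F\hat v(X_t)]\,dx,\qquad\log\Lambda=\tfrac12\!\int_s^t\!\delta\cdot dX+\tfrac12\!\int_s^t\!\Delta f(X)-\tfrac14\!\int_s^t\!|G|^2.\tag{7}$$
*The same formula holds for $\mathbb E^0$ and any $s$, with $\bar u_s$ and the weight $\Lambda^0$ obtained by setting $G=\nabla f(X)$ and $\delta=0$. Both weights are $O_*(1)$, so $\|u_t\|\lesssim\|u\|$. If $t-s\le h$, then*
$$|\Lambda-\Lambda^0|\le O_*(h)\,\omega(X_t),\qquad|\Lambda^0-1|\le O_*(\sqrt h)\,\omega(X_t).\tag{8}$$

*Proof.* The Girsanov density is $\exp(-\frac12\int G\cdot dX-\frac14\int|G|^2)$ (Liptser and Shiryaev, 2001, Theorem 7.7). Itô's formula for $f(X_t)$ turns this into (7).

We have $|\delta_t|\le L\int|X_t-X_{s'}|K_t(ds')=O_*(\sqrt h)$. Hence
$$\mathbb W\Lambda^q\le C_q\Big(\mathbb W\exp\big(q^2\textstyle\int|\delta|^2\big)\Big)^{1/2},$$
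which is bounded for small $h$ by Jensen's inequality. The weight $\Lambda^0$ is bounded pointwise.

If $t-s\le h$, then $|\log\Lambda-\log\Lambda^0|\le O_*(h)+O_*(h^{3/2})\omega(X_t)$, which gives the first bound in (8). The second follows from $1-e^{-y}\le\sqrt y$. $\square$

**Lemma 3.** *Let $C_\rho u=(P_\rho u)\nabla f-P_\rho(u\nabla f)$. For $\rho\le h$ and any vector field $v$,*
$$\big|\langle C_\rho u,v\rangle-\langle u\,(I-H_\rho)\nabla f,\,v\rangle\big|\lesssim h\,\|u\|_{H^1}\|\omega v\|.$$

*Proof.* By Lemma 2,
$$\langle C_\rho u,v\rangle=\int\hat u(x)\,\mathbb W_{0,x}\big[\Lambda^0(\nabla f(X_\rho)-\nabla f(x))\cdot\hat v(X_\rho)\big]dx.$$
Replacing $\Lambda^0$ by 1 costs $O(h)\|u\|\|\omega v\|$, by (6) and (8). Given the increment $z=X_\rho-x$, replacing $\hat u(x)$ by $\hat u(x+z)$ costs at most $L|z|^2\|\nabla\hat u\|_2\|v\|$. What remains is the stated main term. $\square$

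**Lemma 4 (first-order error).**
$$\|u_T-\bar u_T\|\lesssim h\ell^2\|u\|,\qquad|\langle u_T-\bar u_T,P_1\phi\rangle|\lesssim h\ell\,\|u\|\|\nabla\phi\|.\tag{9}$$

*Proof.* **The corrector.** Let $\chi_t$ be the conditional expectation of $\int_t^T\delta_{t'}\,dt'$ under $\mathbb W$, given the path up to time $t$. The conditional expectation of $\nabla f(X_s)$ is $H_{s-t}\nabla f(X_t)$ for $t<s$, and it is constant afterwards. Therefore $\chi_T=0$ and
$$d\chi_t=-\delta_t\,dt+N_t(X_t)\,dX_t,\qquad N_t=\nu_t*\nabla^2f,\qquad\nu_t=\int_t^T\!\!\int(\varphi_{t'-t}-1_{s>t}\,\varphi_{s-t})\,K_{t'}(ds)\,dt'.$$
The kernel $\nu_t$ is even, and
$$\|\nu_t\|_1+\big\||z|\nabla\nu_t\big\|_1\lesssim h\ell,\qquad\int_S^T\|\nabla\nu_t\|_1\,dt\lesssim\sqrt h.\tag{10}$$
To check this, put $\rho=t'-t$. For $\rho>2h$, scaling bounds the three norms of $\varphi_{t'-t}-\varphi_{s-t}$ by multiples of $h/\rho$, $h/\rho$ and $h/\rho^{3/2}$. For $\rho\le2h$, bound the two kernels separately. In the last estimate, integrate the singularity $(s-t)^{-1/2}$ over $t$ first.

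At a refresh time, $\chi_{t_n}=\chi^{(n)}(X_{t_n})$, where
$$\chi^{(n)}=\int_{t_n}^T\!\!\int(H_{t'-t_n}-H_{s-t_n})\nabla f\;K_{t'}(ds)\,dt'.$$
Since $|(H_\rho-H_{\rho'})\nabla f|\lesssim|\sqrt\rho-\sqrt{\rho'}|$, we get $|\chi^{(n)}|\lesssim h\sqrt{T-t_n}$. As in (10), $|\nabla\chi^{(n)}|\lesssim h\ell$. For $t$ in block $n$, $\chi_t$ depends only on the path on $[t_n,t]$, and its differential shows that
$$\chi_t=\chi^{(n)}(X_t)+O_*(h^{3/2}\ell)=O_*(h).\tag{11}$$

**Two identities.** Let $\psi$ lie in the range of some $P_\rho$ with $\rho>0$. Put $\psi_t=P_{T-t}\psi$ and $w_t=\nabla\psi_t$, so that $(\partial_t+\mathcal L)w_t=\nabla^2f\,w_t$. Itô's formula for $\psi_t(X_t)$ and for $\chi_t\cdot w_t(X_t)$ gives
$$\langle u_T-\bar u_T,\psi\rangle=\int_S^T\mathbb E[\delta_t\cdot w_t]\,dt=\mathbb E[\chi_S\cdot w_S]+\int_S^T\mathbb E[R_t+R_t']\,dt,\tag{12}$$
where functions are evaluated at $X_t$ and
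$$R_t=(\nabla^2f\,\chi_t-N_t\nabla f)\cdot w_t+2N_t:\nabla w_t,\qquad R'_t=\delta_t\cdot(N_tw_t+\nabla w_t\,\chi_t).$$
The drift of the Langevin diffusion lacks the term $\delta_t$. Evaluating the same functionals on its path gives
$$\int_S^T\mathbb E^0[\delta_t\cdot w_t]\,dt=\mathbb E[\chi_S\cdot w_S]+\int_S^T\mathbb E^0R_t\,dt.\tag{13}$$
By local elliptic regularity, $\psi_t$ and $w_t$ lie in $W^{2,q}_{\rm loc}$ for all finite $q$, so Itô's formula applies (Krylov, 1980, §2.10). We use it with a spatial cutoff, which is removed by dominated convergence, (6) and Lemma 1.

**The bounds.** Equations (6), (7) and (12), with Lemma 1, imply
$$|\langle u_T-\bar u_T,\psi\rangle|\lesssim h\ell\,\|u\|\Big(\sqrt{T-S}\,\|w_S\|+\int_S^T\|w_t\|_{H^1}dt\Big).\tag{14}$$
Taking $\psi=P_1\phi$ proves the second bound in (9).

For the first, let $\|\psi\|=1$ and split the middle integral of (12) at $T'=\max\{S,T-h\}$. The part over $[T',T]$ is $\lesssim\|u\|\sqrt h\int_0^h\rho^{-1/2}d\rho\lesssim h\|u\|$. To the other part, apply (14) with horizon $T'$ and test function $P_h\psi$. Since $\|w_S\|\le(T-S)^{-1/2}$ and $\|w_t\|_{H^1}\lesssim(T-t)^{-1}$, this part is $\lesssim h\ell^2\|u\|$. $\square$

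**Lemma 5 (second-order error).** *If $u=P_1v$, then*
$$|\langle u_T-\bar u_T,P_1\phi\rangle|\lesssim h\big(\|v\|\|\mathcal L\phi\|+\|\nabla v\|\|\nabla\phi\|\big)+h^2\ell^3\|v\|\|\nabla\phi\|.$$

*Proof.* Take $\psi=P_1\phi$ and put $\mathcal N=\|v\|\|\nabla\phi\|$. Call a term *negligible* if its integral over $t$ is $\lesssim h^2\ell^3\mathcal N$. By Lemma 1, for all $s,t\in[S,T]$,
$$\|\bar u_s\|_{H^2}\lesssim\|v\|,\qquad\|w_t\|_{H^2}\lesssim\|\nabla\phi\|,\qquad\|\nabla Y\|_1\lesssim\mathcal N,\quad\text{where }Y=\pi\bar u_sw_t.$$
Subtracting (13) from (12) gives
$$\langle u_T-\bar u_T,\psi\rangle=\int_S^T\Big(\underbrace{(\mathbb E-\mathbb E^0)[R_t+R'_t]}_{\rm(I)}+\underbrace{\mathbb E^0R'_t}_{\rm(II)}+\underbrace{\mathbb E^0[\delta_t\cdot w_t]}_{\rm(III)}\Big)dt.$$
For any vector field $V$, we have $\mathbb E^0[\delta_t\cdot V(X_t)]=\int\langle C_{t-s}\bar u_s,V\rangle K_t(ds)$. In (II) and (III) we may therefore fix $s$ and write $\rho=t-s\le h$.

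**Term (I).** We have $|R_t|+|R'_t|\le O_*(h\ell)(\omega|w_t|+|\nabla w_t|)(X_t)$. Use (7) from the last refresh before $t$. The two starting densities differ by $O(h\ell^2)\|u\|$ in $L^2(\pi)$, by (9). The two weights differ by $O_*(h)\omega$, by (8). Thus (I) is negligible.

**Term (II).** By (11) and Lemma 3, up to negligible terms this equals
$$\int\nabla\Theta\cdot(N_tw_t+\nabla w_t\,\chi^{(n)})\,\bar u_s\,d\pi,\qquad\Theta=(I-H_\rho)f=-\kappa*\Delta f,\qquad\kappa=\int_0^\rho\varphi_{\rho'}\,d\rho'.$$
Integrate by parts. Since $|\Theta|\lesssim h$, all resulting terms are negligible except the one containing $\operatorname{div}N_t=\nabla\nu_t*\Delta f$. That term is
$$\iint\kappa(z)\,\nabla\nu_t(z')\cdot\Big[\int\Delta f(x-z)\,\Delta f(x-z')\,Y(x)\,dx\Big]dz\,dz'.$$
The reflection $(z,z')\mapsto(-z,-z')$ changes the sign of $\kappa(z)\nabla\nu_t(z')$. After a translation of $x$, its only effect on the bracket is to replace $Y(x)$ by $Y(x-z-z')$. Averaging the two expressions bounds the term by a constant times
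$$\|\nabla Y\|_1\iint\kappa(z)\,|\nabla\nu_t(z')|\,|z+z'|\,dz\,dz'\lesssim\mathcal N\big(h^{3/2}\|\nabla\nu_t\|_1+h^2\ell\big).$$
This is negligible by (10).

**Term (III).** Drop the subscripts on $\bar u_s$, $\psi_t$ and $w_t$. Since $\mathcal Lw=\nabla\mathcal L\psi+\nabla^2f\,w$,
$$\begin{aligned}\langle C_\rho\bar u,w\rangle={}&\langle P_\rho\bar u-\bar u,\nabla f\cdot w\rangle-\int_0^\rho\langle P_{\rho'}(\bar u\nabla f),\nabla\mathcal L\psi\rangle\,d\rho'\\&-\int_0^\rho\langle(P_{\rho'}\bar u)\nabla f,\nabla^2f\,w\rangle\,d\rho'+\int_0^\rho\langle C_{\rho'}\bar u,\nabla^2f\,w\rangle\,d\rho'.\end{aligned}$$
The first term is $\lesssim h\|\mathcal L\bar u\|\|\omega w\|\lesssim h\|\nabla v\|\|\nabla\phi\|$. The second is $\lesssim h\|v\|\|\mathcal L\phi\|$.

In the third, use $\nabla^2f\,\nabla f=\frac12\nabla|\nabla f|^2$. With $\tilde u=P_{\rho'}\bar u$, its integrand equals
$$-\tfrac12\int|\nabla f|^2(\tilde u\,\mathcal L\psi+\nabla\tilde u\cdot w)\,d\pi,$$
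whose absolute value is $\lesssim\|v\|\|\mathcal L\phi\|+\|\nabla v\|\|\nabla\phi\|$.

For the fourth, put $\Gamma_z=\nabla f(\cdot+z)-\nabla f$ and $\Phi_z=\nabla^2f\,\Gamma_z$. By Lemma 3, its integrand is
$$-\int\varphi_{\rho'}(z)\int Y\cdot\Phi_z\,dx\,dz+O(h\mathcal N).$$
Now $\Phi_z+\Phi_{-z}(\cdot+z)=-\frac12\nabla|\Gamma_z|^2$ and $|\Gamma_z|\le L|z|$. Hence $|\int Y\cdot(\Phi_z+\Phi_{-z})\,dx|\lesssim|z|^2\|\nabla Y\|_1$. As $\varphi_{\rho'}$ is even, the integrand is $O(h\mathcal N)$, and the fourth term is negligible. $\square$

We now turn to the estimators (2). Put $\eta_k=0$ at a refresh and $\eta_k=\beta_k$ otherwise. Both estimators can be written as
$$g_k=G_k+e_k,\qquad e_k=\eta_ke_{k-1}+D_k.\tag{15}$$
For ML-VRLD, $G_k=\eta_kG_{k-1}+(1-\eta_k)\nabla f(x_k)$. For SL-VRLD, $G_k=\nabla f(x_k)$. At a refresh, $D_k$ is the batch mean of $\zeta$. At other steps,
$$D_k=p_k\zeta(x_k,\xi_k)\quad\text{(ML)},\qquad D_k=p_k\zeta(x_k,\xi_k)+\beta_k\big(\zeta(x_k,\xi_k)-\zeta(x_{k-1},\xi_k)\big)\quad\text{(SL)}.$$
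Given the coins, $G$ defines a block scheme and the $D_k$ are martingale differences.

**Lemma 6.** *Let $0<r<1$. With probability $1-O(n^{-2})$, the steps in $[n,5n]$ include at most $Cnp_n$ refreshes, and every block meeting them has at most $Cp_n^{-1}\log n$ steps. Almost surely, this holds for all large $n$.*

*Proof.* On $[n/2,6n]$ we have $p_k\asymp p_n$, and $p_n^{-1}\log n=o(n)$. Apply Chernoff's bound to the count and a union bound to runs without a refresh. The last claim follows by Borel–Cantelli. $\square$

**Lemma 7 (removing the noise).** *Condition on $x_1$ and the coins. Let $s_n$ be the duration of block $n$, and let $V_n$ be the sum of $\mathbb E|D_k|^2$ over its steps. If the blocks satisfy the hypothesis of Theorem 1 and $\sum s_n^2V_n<\infty$, then $\mu_t\to\pi$ weakly.*

*Proof.* Fix a late refresh time $S$ and put $\epsilon_S=\sum_{t_n\ge S}s_n^2V_n$. Define $W$ by $W_S=0$ and $\dot W_t=-W_t-e_k$ during step $k$. Different blocks contribute orthogonal terms to $W_t$, and $\mathbb E|e_k|^2\le V_n$ in block $n$. Hence
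$$\mathbb E|W_t|^2\le C\sum_{S\le t_n\le t}e^{-2(t-t_n)}s_n^2V_n\longrightarrow0\quad(t\to\infty).$$
The process $\tilde X=X-W$ satisfies
$$d\tilde X_t=-G_t(\tilde X)\,dt+\sqrt2\,(dB_t+\vartheta_t\,dt),\qquad\sqrt2\,\vartheta_t=W_t+G_t(\tilde X)-G_t(X).$$
The preceding bound and Assumption 1 give $\mathbb E\int_S^\infty|\vartheta_t|^2dt\le C\epsilon_S$.

For an adapted drift $\vartheta$, the law of $B+\int\vartheta$ has relative entropy at most $\frac12\mathbb E\int|\vartheta|^2$ with respect to Wiener measure (Lehec, 2013, Proposition 1). Apply this given $X_S$. Equation (4) has a pathwise solution map. By Pinsker's inequality, $\tilde X$ is therefore within $C\sqrt{\epsilon_S}$ in total variation of the block scheme started from $X_S$.

Theorem 1 now gives $\limsup_t|\mu_t\phi-\pi\phi|\le C_\phi\sqrt{\epsilon_S}$ for bounded Lipschitz $\phi$. Let $S\to\infty$. $\square$

### B.3 Theorems

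#### B.3.1 Proof of Theorem 1 (block schemes: convergence)

Choose late refresh times $S_1<S_2<\cdots$ with $2\le S_{j+1}-S_j\le3$. The law at $S_1$ is absolutely continuous by Girsanov's theorem, and the scheme is Markov at refresh times. By approximation in total variation, we may assume that its density at $S_1$ lies in $L^2(\pi)$.

Let $u^j$ be the density at $S_j$, and let $U_n=\max_{j\le n}\|u^j\|$. Let $\mathcal E_j$ be the map $u\mapsto u_T-\bar u_T$ for $[S,T]=[S_j,S_{j+1}]$. Then
$$u^n=P_{S_n-S_1}u^1+\sum_{j<n}P_{S_n-S_{j+1}}\mathcal E_ju^j.\tag{16}$$
Fix $\alpha'\in(1/4,\min\{\alpha,1/2\})$. On the $j$-th interval we can take $h=S_j^{-\alpha}$, so $h\ell^2\lesssim j^{-\alpha'}$.

Apply $(-\mathcal L)^{1/2}P_1$ to (16). Use the first bound in (9) for $j=n-1$, and the second, by duality, for the other terms. This gives
$$\|\nabla P_1u^n\|\lesssim U_n\Big(n^{-1/2}+\sum_{j<n}\frac{j^{-\alpha'}}{n-j}\Big)\lesssim U_n\,n^{-\alpha'}\log(2n).\tag{17}$$

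For $2\le j\le n-2$, write
$$u^j=P_1v+\mathcal E_{j-1}u^{j-1},\qquad v=P_{S_j-S_{j-1}-1}u^{j-1}.$$
Note that $\|\nabla v\|\le\|\nabla P_1u^{j-1}\|$. Take $\phi=P_{S_n-S_{j+1}-1}\phi'$ with $\|\phi'\|=1$. Apply Lemma 5 and (17) to the first part of $u^j$, and both bounds in (9) to the second. We obtain
$$\|P_{S_n-S_{j+1}}\mathcal E_ju^j\|\lesssim U_j\Big(\frac{j^{-\alpha'}}{n-j}+\frac{j^{-2\alpha'}\log(2j)}{\sqrt{n-j}}\Big).$$
By (9), this also holds for $j=1$ and $j=n-1$. Summing,
$$\|u^n-P_{S_n-S_1}u^1\|\lesssim U_{n-1}\big(n^{-\alpha'}+n^{1/2-2\alpha'}\big)\log(2n)=o(1)\,U_{n-1}.$$
Thus $\|u^n\|\le\|u^1\|+\frac12U_{n-1}$ for large $n$, so $U_n$ is bounded. It follows that $u^n\to1$ in $L^2(\pi)$. The first bound in (9) extends the convergence to all intermediate times. $\square$

#### B.3.2 Proof of Theorem 2 (exact gradients: escape to infinity)

Write $g_k=f'(x_k)+z_k$. Then $z_k$ is bounded, and
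$$z_{k+1}=\eta_{k+1}(z_k-J),\qquad J=f'(x_{k+1})-f'(x_k).$$
LMC is the case $\eta\equiv0$, for which we set $h_k=\gamma_k$ and $r=0$. Fix a large $k$, drop the index, and define
$$\lambda_i=\mathbb E\eta_{k+1}^i,\qquad m_i=\frac{\gamma\lambda_i}{1-\lambda_i}\quad(i=1,2),\qquad\bar m=m_1+\frac\gamma2.$$
For ML-VRLD, $m_1\sim h/2$ and $m_2\sim h/3$. For LMC, both vanish.

**Step 1: eliminating $z$.** Let $w>0$ be integrable, with all derivatives of $\log w$ bounded. Put
$$\psi(x)=\int_{-\infty}^xw,\qquad w_1=\gamma\mathcal Lw+m_1(\mathcal Lw+f''w),\qquad\Psi(x,z)=\psi+A_1z+A_2z^2,$$
$$A_1=-(\gamma+m_1)(w+w_1),\qquad A_2=(\gamma+m_2)(\bar mw'-h^{3/2}w).$$
The Taylor coefficients of one LMC step are the operators
$$\mathcal L_j\phi(x)=\tfrac1{j!}\,\partial_y^j\big(\partial_y-f'(x)\big)^j\phi(y)\big|_{y=x}.$$
Let $\mathcal C_j\phi=\mathcal L_j(\phi f')-f'\mathcal L_j\phi$. Given $(x_k,z_k)=(x,z)$, the following hold up to errors $O(\gamma h^2(h+|z|)w(x))$:
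$$\begin{aligned}\mathbb E\psi(x_{k+1})&=\psi+\gamma\mathcal L\psi+\gamma^2\mathcal L_2\psi+\gamma^3\mathcal L_3\psi-\gamma z(w+\gamma\mathcal Lw)+\tfrac12\gamma^2z^2w',\\
\mathbb E[A_1(x_{k+1})(z-J)]&=zA_1+\gamma z(\mathcal LA_1+f''A_1)-\gamma z^2A_1'-\gamma\mathcal C_1A_1-\gamma^2\mathcal C_2A_1,\\
\mathbb E[A_2(x_{k+1})(z-J)^2]&=z^2A_2+2\gamma f''^2A_2.\end{aligned}$$
The remainders are uniform because $w(x+y)\le e^{C|y|}w(x)$.

Multiply the last two lines by $\lambda_1$ and $\lambda_2$, add the three lines, and subtract $\Psi$. Use $\lambda_i(\gamma+m_i)=m_i$ and $(1-\lambda_i)(\gamma+m_i)=\gamma$. The terms in $z$ and $z^2$ reduce to
$$\gamma w\big(h^{3/2}z^2+O(h^2|z|)\big)\ge-C\gamma h^{5/2}w.$$
Therefore $\mathbb E\Psi(x_{k+1},z_{k+1})-\Psi(x,z)\ge\gamma(\mathcal M-Ch^{5/2}w)$, where
$$\mathcal M=\mathcal L\psi+\gamma\mathcal L_2\psi+\gamma^2\mathcal L_3\psi+m_1\mathcal C_1(w+w_1)+\gamma m_1\mathcal C_2w+2m_2\bar mf''^2w'.$$

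**Step 2: the second-order drift.** Let $\Omega=f''+\frac12f'^2$ and $\iota(x)=1/(1+e^x)$. For $0<\varrho<1/2$, take
$$w=\frac{\exp(f+\theta-\varrho x)}{1+e^{-x}},\qquad\theta=-\bar m\,\Omega+\theta_2,$$
where $\theta_2$ and its derivatives are $O(h^2)$. Then $\mathcal L\psi/w=\theta'+\iota-\varrho$.

All derivatives of $\iota$ are $O(\iota)$. In the other terms of $\mathcal M/w$, we may thus replace $w$ by $e^{f+\theta}$ at a cost of $O(h(\iota+\varrho))$. After this replacement, differentiation gives
$$\begin{aligned}\mathcal L_2\psi/w&=\tfrac12(\Omega'+3f''\theta'+\theta'''+f'\theta'')+O(h^2),&\mathcal L_3\psi/w&=Q_1+O(h),\\
\mathcal C_1w/w&=\Omega'+2f''\theta',&\mathcal C_2w/w&=Q_2+O(h),\\
\mathcal C_1w_1/w&=2\bar m(2f''f'''+f''\Omega')+O(h^2),\end{aligned}$$
with
$$\begin{aligned}Q_1&=\tfrac16\big(10f''f'''+6f'f''^2+f'^2f'''+2f'f^{(4)}+f^{(5)}\big),\\Q_2&=5f''f'''+3f'f''^2+\tfrac12f'^2f'''+f'f^{(4)}+\tfrac12f^{(5)}.\end{aligned}$$
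The terms of order $h$ cancel, which leaves
$$\mathcal M/w=\iota-\varrho+\theta_2'+\mathcal P[f]+O\big(h(\iota+\varrho)+h^3\big),$$
$$\mathcal P[f]=-\tfrac{\gamma\bar m}2(3f''\Omega'+\Omega'''+f'\Omega'')+\gamma^2Q_1+4m_1\bar mf''f'''+\gamma m_1Q_2+2m_2\bar mf'f''^2.$$

Let $f_0=\sin x+\frac12\sin2x$. Over one period, $f_0'f_0''^2$ has mean $3/4$. By integration by parts, $f_0'^2f_0'''$ has mean $-3/2$, while $f_0''f_0'''$ and $f_0'f_0^{(4)}$ have mean zero. The mean of $\mathcal P[f_0]$ is therefore
$$\mathsf v=\tfrac34\big(-\gamma\bar m+\tfrac23\gamma^2+2\gamma m_1+2m_2\bar m\big)=\tfrac34\big(\tfrac16\gamma^2+\gamma m_1+2m_2\bar m\big)\ge c_0h^2.$$
Choose the periodic function $\theta_2$ with $\theta_2(0)=0$ and $\theta_2'=\mathsf v-\mathcal P[f_0]$. Since $\iota$ is bounded away from zero on every left half-line,
$$|\mathcal P[f]-\mathcal P[f_0]|\le\frac{Ch^2}{1+|x|}\le\tfrac14c_0h^2+C'h^2\iota.$$

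**Step 3: the occupation time.** Fix a large horizon $n$ and take $\varrho=c_0h_n^2/4$. Write $\Psi_k$ for the function built at step $k$. There is a $k_0$, independent of $n$, such that for $k_0\le k\le n$,
$$\mathbb E\big[\Psi_k(x_{k+1},z_{k+1})-\Psi_k(x_k,z_k)\big]\ge\tfrac12\gamma_k\,\mathbb E[(\iota w)(x_k)]\ge c_R\,\gamma_k\,\mathbb P(|x_k|\le R).$$
From the formula for $w$, $\sup|\Psi_k|\le C\varrho^{-2-\varepsilon}$. The parameters $\gamma,m_1,m_2,h$ change by $O(h_k/k)$ per step. Hence $\sup|\Psi_{k+1}-\Psi_k|\le C(h_k/k)\varrho^{-2-\varepsilon}$, and $\sum h_k/k<\infty$. Telescoping gives
$$\sum_{k\le n}\gamma_k\,\mathbb P(|x_k|\le R)\le C_R\,h_n^{-4-2\varepsilon}.$$
The hypothesis says that $4(a-r)<1-a$. So the right side is $o(\tau_n)$ for small $\varepsilon$. Finally, the drift is bounded, so $\mathbb P(|X_t|\le R)\le\mathbb P(|x_k|\le R+1)+o(1)$ during step $k$.

For LMC with a small constant step, the occupation bound does not depend on $n$. This proves Remark 1. $\square$

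#### B.3.3 Proof of Theorems 3 and 4 (consistency)

Condition on $x_1$ and on coins that satisfy Lemma 6. Blocks near step $k$ have duration $O(h_k\log k)$, and $\tau_k=O(k^{1-a}\log k)$. Both theorems assume conditions that imply $4(a-r)>1-a$, so the hypothesis of Theorem 1 holds.

By Lemma 7, it suffices to show that the quantities
$$\Sigma_n=h_n^2\log^2n\sum_{n\le k<2n}\mathbb E|D_k|^2$$
are summable over $n=2^j$. Dominated convergence then removes the conditioning.

**ML-VRLD.** There are $O(np_n)$ refreshes, each contributing $O(p_n)$ to the sum. Every other step contributes $O(p_n^2)$. Thus $\Sigma_n=O(n^{1-2a}\log^2n)$, which is summable because $a>1/2$.

**SL-VRLD.** A step without a refresh now contributes an additional term of at most
$$2L^2\,\mathbb E|x_k-x_{k-1}|^2=2L^2\big(\gamma_{k-1}^2\mathbb E|g_{k-1}|^2+2d\gamma_{k-1}\big).$$
We claim that $\sum_{k\le n}\gamma_k\mathbb E|g_k|^2=O(\tau_n)$.

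The potential is bounded below, because smoothness gives $\int e^{-f}\ge c_{L,d}\,e^{-f(x)}$ for every $x$. When $L\gamma_k\le1/2$, smoothness also gives
$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\tfrac14\gamma_k\mathbb E|g_k|^2+\tfrac12\gamma_k\mathbb E|e_k|^2+Ld\gamma_k.$$
By (15), $\mathbb E|e_k|^2\le C+C\sum\gamma_i^2\mathbb E|g_i|^2$, where the sum runs over earlier steps of the same block. Block durations are bounded, so
$$\sum_{k\le n}\gamma_k\mathbb E|e_k|^2\le C\tau_n+C\sum_{k\le n}\gamma_k^2\mathbb E|g_k|^2.$$
Sum the descent inequality. Since $\gamma_k\to0$, the last sum can be absorbed, and the claim follows.

Consequently $\Sigma_n=O\big((n^{1-2a}+n^{1-3a+2r})\log^3n\big)$, which is summable under the stated conditions. $\square$

#### B.3.4 Proof of Theorems 3 and 4 (inconsistency from outliers)

We treat $a<1/2$ for both estimators and $3a-2r<1$ for SL-VRLD. In each case $a<1$. One instance serves for all of them, from any initial law. Below, $c>0$ is a constant that may change between uses.

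**The instance.** Let
$$f(x)=\sqrt{1+x^2}\,\big(2+\sin(2\log(1+x^2))\big).$$
This function is even, exceeds $|x|$, and has bounded derivatives. For all large $R$, the interval $[cR,R]$ contains a *barrier*: an interval of length $cR$ on which $f'\le-1$.

Let $n_1=10$, $n_{j+1}=\lceil e^{n_j}\rceil$ and $M_j=\sqrt{n_j}/\log n_j$. A sample is a pair $\xi=(M,\phi)$ of independent variables, and
$$\zeta(x,\xi)=M\sin(x+\phi).$$
The phase $\phi$ is uniform. The amplitude $M$ equals $M_j$ with probability $1/n_j$, and is zero otherwise. Since $\mathbb EM^2<\infty$, Assumptions 1–3 hold.

Fix a large $n=n_j$ and write $\gamma,p,h$ for the values at step $n$. Put $\kappa=p$ for ML-VRLD and $\kappa=p+\sqrt\gamma$ for SL-VRLD. Our hypotheses on $a$ and $r$ give
$$h\,\kappa\,M_j\ge n^{c}.\tag{18}$$

**Step 1: exactly one outlier.** Call $k\in[2n,3n]$ *good* if none of the steps $k,\dots,k+\lceil1/p\rceil$ is a refresh. Each such step is good with probability at least $c$. So, with probability at least $c$, there are at least $cn$ good steps and the conclusions of Lemma 6 hold. In that case only $O(n)$ samples are drawn during $[n,5n]$.

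We have $\mathbb P(M=M_j)=1/n$ and $\mathbb P(M>\log n)\le2/n$. Hence, with probability at least $c$, exactly one of these samples has $M>\log n$, its amplitude is $M_j$, and it is drawn at a good step $k^*$.

Condition on such coins and amplitudes, and let $k'$ be the next refresh after $k^*$. The phases remain uniform, so the $D_k$ are still martingale differences.

**Step 2: the other errors are small.** Consider the steps up to $5n$ that start from the first refresh after $n$, excluding $k^*\le k<k'$. At steps without a refresh, multiply $D_k$ by the indicator of $|x_k-x_{k-1}|\le\sqrt\gamma\log n$.

The resulting version of $e_k$ is a sum of $O(p^{-1}\log n)$ martingale differences, counting batch samples separately. Each is $O((p+\sqrt\gamma)\log^2n)$. The squares of these bounds sum to $O((p+h)\log^5n)\le n^{-c}$. By Azuma's inequality and a union bound, all these sums have absolute value at most $1/2$, with probability $1-o(1)$.

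With probability $1-o(1)$, all Gaussian increments are also at most $\frac12\sqrt\gamma\log n$. Induction along each block then shows that no indicator vanishes. Thus $|e_k|\le1/2$ at all the steps considered.

**Step 3: the outlier moves the sampler far.** Given the past, $D_{k^*}$ is distributed as $M_j\Gamma\sin\phi$. For ML-VRLD, $\Gamma=p_{k^*}$. For SL-VRLD,
$$\Gamma^2=p_{k^*}^2+4\beta_{k^*}\sin^2\frac{x_{k^*}-x_{k^*-1}}2.$$
The increment in this formula is conditionally Gaussian with variance of order $\gamma$. So, with probability at least $1/6$, we have $|D_{k^*}|\ge c\kappa M_j$ and $-D_{k^*}$ points away from the origin.

For $k^*\le k<k'$, write $e_k=D_{k^*}\prod_{k^*<i\le k}\beta_i+e'_k$. Condition on the history through $D_{k^*}$, with $|e_{k^*-1}|\le1/2$. By orthogonality, $V=\max_k\mathbb E|e'_k|^2$ satisfies
$$V\le1+Cp^{-1}\log^3n\,\big(p^2+\gamma+\gamma^2(D_{k^*}^2+V)\big).$$
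Hence $V\le2+n^{-c}D_{k^*}^2$.

Because $k^*$ is good, the first part of $e_k$ moves the sampler by at least $ch|D_{k^*}|$. The second part moves it by $O(h\sqrt V\log n)$ in probability. The drift $G$ and the Brownian motion contribute $o(1)$ in probability. By (18), $|x_{k'}|\ge n^c$ with probability at least $1/6-o(1)$.

**Step 4: the sampler stays far.** With probability $1-o(1)$,
$$\sqrt2\,|B_t-B_s|\le\tfrac14(t-s)+\log^2n\qquad\text{for all }s\le t\le\tau_{5n}.$$
After step $k'$, the sampler then moves by $O(\log^2n)$ within each block. So, in the middle half of a barrier of polynomial length, its drift points outward and has size at least $1/2$. The displayed inequality prevents an inward crossing.

Therefore, with probability bounded below uniformly in $j$, we have $|X_t|\ge n^c$ throughout $[\tau_{4n},\tau_{5n}]$. Since $a<1$, this interval is a fixed positive fraction of $[0,\tau_{5n}]$. The laws $\bar\mu_{\tau_{5n_j}}$ are not tight. $\square$

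#### B.3.5 Proof of Theorems 3 and 4 (remaining cases)

The case $5a-4r<1$ of Theorem 3 is Theorem 2.

If $a>1$, then $\tau_\infty=\sum\gamma_k<\infty$. Take the potential (5), exact gradients, and $x_1\sim N(R,1)$. For either estimator,
$$X_t\ge x_1-\tau_\infty\sup|f'|+\sqrt2\,B_t\qquad\text{for all }t<\tau_\infty.$$
For large $R$, every $\mu_t$ gives $(-\infty,0)$ less than half of its $\pi$-mass. So $\bar\mu_{\tau_n}$ does not converge weakly to $\pi$, although the initial KL divergence is finite. This includes the schedule $(a,r)=(3/2,1/2)$. $\square$
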